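\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\conv}{\operatorname{conv}}
\title{A Universal Linear System with Four States and the Limits of Warmstarting in Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the worst case complexity of trajectory optimization when the model is fixed and only the initial state and the horizon $T$ vary. We construct one linear time-invariant system, with four states and a convex polytopic constraint on state and input, that simulates a universal Turing machine. Deciding whether a rational initial state can be steered exactly to the equilibrium is P-complete for $T$ in unary, EXPTIME-complete for $T$ in binary, and undecidable for free $T$. In particular, linear programming with constant bandwidth is P-complete. With a fifth state, reaching residual $2^{-CT}$, for a constant $C$, is P-hard on strictly feasible instances within $2^{-T}$ of a previously solved one. Hence no warm start using polynomially many stored bits lets an interior point method reach this residual in $\operatorname{polylog}(T)$ iterations, unless P is contained in nonuniform NC. For a larger fixed system with a concave terminal cost, finding a fixed point of successive convexification to accuracy $2^{-T}$ is CLS-complete.
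\end{abstract}

\section{Introduction}

Guidance and predictive control offer the most favorable setting for warmstarting an interior point method (IPM), since the same model is solved many times from nearby initial states. \citet{Chen2022} prove an $O(k^{1/2}\log(\epsilon^{-1}))$ iteration bound for an infeasible IPM for second-order cone programming (SOCP) with $k$ cones. They also give conditions under which an inexact previous solution improves the bound, with successive convexification \citep{Mao2016} as the intended application. Related analyses are given by \citet{Yildirim2002}, \citet{Skajaa2013}, \citet{Chen2025} and \citet{Harish2026}. Two questions arise. Can a fixed model, a nearby solved instance and unlimited offline work make the number of iterations very small? And does the polynomial bound for one subproblem extend to finding a fixed point of successive convexification?

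The structure of trajectory problems gives reasons for hope. With a fixed number of states the constraint matrix has constant bandwidth. A Newton step then takes parallel time logarithmic in the horizon \citep{Nielsen2014}, and the linear program can be solved in nearly linear time per digit \citep{Dong2021}. Linear programs of bounded dual treedepth, another sparse class, are solvable in polylogarithmically many parallel operations \citep{Cslovjecsek2021}. For a fixed model, the solution map can also be computed offline, although it may be large \citep{Bemporad2002}.

The hardness results known to us do not cover this setting. Linear programming is P-complete \citep{Dobkin1979}, and finding a KKT point of a quadratic program is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \citep{Fearnley2024}, even with small coefficients \citep{Deligkas2026}. These reductions write a circuit into the matrices, whose bandwidth is unbounded. Piecewise affine maps of the plane simulate Turing machines \citep{Moore1990,Koiran1994}, but their trajectories do not form a convex set. For linear systems without state constraints, \citet{Fijalkow2019} show that reachability is undecidable with a nonconvex input set, and at least as hard as the positivity problem with a convex polytopic one. \citet{BenAmram2012} obtain undecidability for loops with convex linear constraints by using integer variables and an irrational coefficient.

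In this paper, we show that a single convex rational polytope is enough for universal computation, and we answer both questions negatively under standard complexity assumptions. The results are as follows.

a) For one fixed system with four states, exact reachability of an equilibrium is P-complete when the horizon $T$ is given in unary, EXPTIME-complete when it is given in binary, and undecidable when it is free (Theorem 2). The equilibrium lies in the interior of the constraints.

b) For one fixed system with five states and any cost, reaching residual $2^{-CT}$ is P-hard, where $C$ is a constant. The instances are strictly feasible, and their initial states are within $2^{-T}$ of a reference state that depends only on $T$ (Theorem 3). No warm start with polynomial storage solves them in $\operatorname{polylog}(T)$ iterations, unless P is contained in nonuniform NC (Proposition 3).

c) For one fixed system of larger constant dimension with a fixed concave quadratic terminal cost, finding a fixed point of successive convexification, exactly or to accuracy $2^{-T}$, is CLS-complete (Theorem 4).

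All these results concern exact or exponentially accurate solutions. They say nothing about moderate accuracy, and they do not show that the factor $k^{1/2}$ is necessary.

The main difficulty is that a convex constraint which allows two transitions of a machine also allows their mixtures. We store a stack as a point $(a,a^2)$ of a parabola. A mixture moves the state below the parabola, and we arrange that this defect can only grow afterwards. The encoding of stacks by real numbers is that of \citet{Moore1990} and \citet{Koiran1994}, and a linearized square is used to detect integrality by \citet{Matsui1996}. The new point is that convex dynamics enforce the equation of the parabola, with no nonconvex constraint or cost.

Section 2 introduces the trajectory problem and builds a system from a machine. Section 3 proves the simulation and derives the complexity of reachability. Section 4 treats warm starting, and Section 5 treats successive convexification.

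\subsection{Notation and terminology}
We write $(\x,\y)$ for the concatenation of two vectors, $\|\cdot\|$ for the Euclidean norm, and $\conv$ for the convex hull. Polytopes are convex, bounded and rational. The length of a word $U$ is $|U|$, and $\emptyset$ is the empty word. P-hardness refers to logarithmic space reductions. Nonuniform NC is the class of languages with Boolean circuits of polynomial size and polylogarithmic depth.

\section{The trajectory problem and the system of a machine}

This section defines the problem, collects the tools, and gives the construction.

\subsection{The trajectory problem}

A \emph{model} consists of a polytope $\Z\subseteq[0,1]^d\times[0,1]^d$, an equilibrium $\x_e$ with $(\x_e,\x_e)\in\operatorname{int}(\Z)$, a terminal polytope $\mathcal X_f$, and a cost $J$. Unless stated otherwise, $\mathcal X_f=\{\x_e\}$. Given a rational initial state $\bar\x$ and a horizon $T$, the problem is
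\begin{equation}\label{OCP}
\begin{aligned}
\min\ &J\\
\text{s.t. }&\x_{j+1}=\uu_j,\quad(\x_j,\uu_j)\in\Z,\quad j=0,\dots,T-1,\\
&\x_0=\bar\x,\quad \x_T\in\mathcal X_f.
\end{aligned}
\end{equation}
The dynamics are linear, time-invariant and controllable. We eliminate the inputs, and call a finite or infinite sequence with all $(\x_j,\x_{j+1})\in\Z$ a \emph{trajectory}. An instance is \emph{strictly feasible} if it has a feasible trajectory with all these pairs in $\operatorname{int}(\Z)$.

Fix a description of $\Z$ by integer inequalities. A sequence is \emph{$\epsilon$-feasible} if it violates each of these inequalities and each boundary condition by at most $\epsilon$. With a linear cost and slack variables, Eq.~(\ref{OCP}) is an SOCP in standard form with $k=\Theta(T)$ cones, all of them linear. Its matrix and cost vector depend only on $T$.

\subsection{Important concepts for the construction}

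Firstly, we fix a model of computation. A \emph{sweeping machine} has control states $1,\dots,N-1$ and letters $1,\dots,S-1$. By adding unused ones, we take $N,S\ge2$ to be powers of two. A configuration $(q,U,V)$ consists of a control state and two words, called stacks. Its \emph{key} is $(q,c)$, where $c$ is the first letter of $U$, and $c=0$ if $U=\emptyset$. Each key has at most one rule, of one of the forms
\begin{equation}
\begin{aligned}
&\text{read:}&&(q,cU,V)\to(q',U,WV),\\
&\text{turn:}&&(q,\emptyset,V)\to(q',V,\emptyset),\\
&\text{stop:}&&(q,\emptyset,V)\to\text{end of the computation},
\end{aligned}
\end{equation}
where $q'$ and the word $W$ depend only on the key. Each application of a rule is one step. The machine \emph{jams} if it reaches a key without a rule.

The machine may also have $m\ge0$ real registers. Each rule $i$ carries a nonempty polytope $\E_i\subseteq[0,1]^m\times[0,1]^m$, which relates their contents before and after the step. By default, $\E_i$ leaves them unchanged. The registers do not influence which rule applies.

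\textbf{Proposition 1}. For every one-tape Turing machine there is a sweeping machine that, started in $(q_0,U\#,\emptyset)$, simulates $t$ steps on input $U$ in $O((t+|U|+1)^2)$ steps. Here $\#$ is an end marker. If the Turing machine halts with output $W$, the sweeping machine arrives at $(q_1,W,\emptyset)$, where the rules of $q_1$ remain to be chosen.

\textit{Proof}. Keep the tape, with the state written at the head position, between end markers on the first stack. One step changes a window of three symbols and may add a blank at an end. A sweep that buffers three letters in its control state can therefore write the next tape on the second stack, in reverse order. A turn, a copying sweep and another turn restore the order. A bounded number of sweeps converts the input and the output. \textbf{Q.E.D.}

Secondly, we need the following error bound.

\textbf{Proposition 2} \citep{Cook1986}. Let $\mathbf G$ be an integer matrix with $n$ columns, whose subdeterminants are at most $\Delta\ge1$ in absolute value. If $\mathbf G\x\le\mathbf g'$ and the system $\mathbf G\x^*\le\mathbf g$ is feasible, then it has a solution with $\|\x-\x^*\|_\infty\le n\Delta\|\mathbf g-\mathbf g'\|_\infty$.

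\textit{Proof}. This is the right-hand side sensitivity theorem for linear programs in \citet{Cook1986}, with zero objective.

Thirdly, we lift affine maps of the line to the plane. Define the \emph{defect} of a point, and the \emph{lift} of $f(a)=\rho a+c$ with $\rho>0$, by
\begin{equation}
D(a,\alpha)=\alpha-a^2,\qquad \hat f(a,\alpha)=\left(\rho a+c,\ \rho^2\alpha+2\rho ca+c^2\right).
\end{equation}
For an interval $I=[l,l']\subseteq[0,1]$, let
\begin{equation}
\Tri(I)=\conv\left\{(l,l^2),\ \left(\tfrac{l+l'}2,\,ll'\right),\ (l',l'^2)\right\}\subseteq I\times[0,1].
\end{equation}
The weights $(1-\theta)^2$, $2\theta(1-\theta)$, $\theta^2$ show that $\Tri(I)$ contains $(a,a^2)$ for every $a\in I$. Moreover,
\begin{equation}\label{LIFT}
D\circ\hat f=\rho^2D,\qquad \hat f(\Tri(I))=\Tri(f(I)),\qquad D\ge-(l'-l)^2/4\ \text{ on }\Tri(I).
\end{equation}
The last two relations are checked at the vertices, since $\hat f$ is affine and $D$ is concave.

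\subsection{The system of a machine}

Given a sweeping machine, set
\begin{equation}
\gamma=\frac1{2NS},\qquad R=\frac2\gamma\ge16.
\end{equation}
A word is encoded by $[\emptyset]=0$ and $[cU]=c/S+[U]/R$. The map $\pi_W(b)=[W]+R^{-|W|}b$ sends $[0,1]$ into itself and $[V]$ to $[WV]$.

The state of the system is $\x=(\z,\rr)$, where $\z=(a,\alpha,b,\beta)$ and $\rr$ holds the registers. Thus $d=4+m$. We write $D(\x)=D(\z)=\alpha-a^2$. A configuration is encoded by
\begin{equation}\label{ENC}
\enc(q,U,V)=(a,a^2,b,b^2),\qquad a=(q+[U])/N,\quad b=[V].
\end{equation}
These are dyadic numbers with $O(|U|+|V|+1)$ bits, computable in logarithmic space.

For a key $i=(q,c)$, put $l_i=(q+c/S)/N$. Let $I_i=[l_i,\,l_i+1/(NR)]$ if $c\ne0$, and $I_i=\{l_i\}$ if $c=0$. A configuration with key $i$ has $a\in I_i$. Let also $I_0=[0,\gamma]$. The $l_i$ are distinct positive multiples of $2\gamma$, so
\begin{equation}\label{GAP}
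\text{all these intervals have length at most $\gamma$ and are pairwise at least $\gamma$ apart.}
\end{equation}

We index rules by their keys, and give rule $i$ the affine map
\begin{equation}
\Phi_i(\z)=\begin{cases}
\big(\hat f_i(a,\alpha),\ \hat\pi_W(b,\beta)\big),\quad f_i(a)=q'/N+R(a-l_i),&\text{read},\\
\big(\hat f_i(b,\beta),\ 0,\ 0\big),\quad f_i(b)=(q'+b)/N,&\text{turn},\\
\z_e=(\gamma/2,\ 3/4,\ 1/2,\ 1/2),&\text{stop}.
\end{cases}
\end{equation}
For a read or turn rule, $\Phi_i$ maps the encoding of a configuration with key $i$ to the encoding of its successor. Define
\begin{equation}\label{DEFZ}
\begin{aligned}
&\Z_i=\left\{(\z,\rr,\Phi_i(\z),\rr'):\ \z\in\Tri(I_i)\times\Tri([0,1]),\ (\rr,\rr')\in\E_i\right\},\\
&\Z_0=\mathcal B\times\mathcal B,\qquad \mathcal B=I_0\times[1/2,1]\times[0,1]^{2+m},\\
&\Z=\conv\Big(\Z_0\cup\bigcup_{\text{rules }i}\Z_i\Big).
\end{aligned}
\end{equation}
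By Eq.~(\ref{LIFT}), $\Z\subseteq[0,1]^{2d}$. The equilibrium $\x_e=(\z_e,1/2,\dots,1/2)$ is the center of $\mathcal B$, so $(\x_e,\x_e)\in\operatorname{int}(\Z)$. Note that $D>0$ on $\mathcal B$.

\section{Analysis of the complexity}

The convex hull in Eq.~(\ref{DEFZ}) adds many transitions that the machine does not have. We firstly estimate their effect on the defect, secondly show that they are dead ends, and finally apply the result to a universal machine.

\subsection{The growth of the defect in each step}

Every $(\x,\x')\in\Z$ is a convex combination $\sum_i\lambda_i(\x^i,\x'^i)$ with $(\x^i,\x'^i)\in\Z_i$, where $i=0$ is included. Put
\begin{equation}
M=\sum_{i<j}\lambda_i\lambda_j.
\end{equation}
Then $M=0$ exactly when a single piece is used.

\textbf{Lemma 1}. If $D(\x)\le0$, then at least one of the following holds:

a) $D(\x)=0$ and $M=0$;

b) $D(\x')\le R^2D(\x)-M$.

\textit{Proof}. The variance identity gives
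\begin{equation}\label{VAR}
D(\x)=\sum_i\lambda_iD(\x^i)+\sum_{i<j}\lambda_i\lambda_j(a^i-a^j)^2,
\end{equation}
and likewise for $\x'$. By Eq.~(\ref{GAP}) and $a'^i\in[0,1]$,
\begin{equation}\label{TWO}
D(\x)\ge\sum_i\lambda_iD(\x^i)+\gamma^2M,\qquad D(\x')\le\sum_i\lambda_iD(\x'^i)+M.
\end{equation}
For a read rule, Eq.~(\ref{LIFT}) gives $D(\x^i)\ge-\gamma^2/4$ and $D(\x'^i)=R^2D(\x^i)$. For every other piece, $D(\x^i)\ge0$ and $D(\x'^i)\le1$. Let $\Lambda$ be the total weight of these other pieces, so that $M\ge\Lambda(1-\Lambda)$.

If $\Lambda=1$, then $0\ge D(\x)\ge\gamma^2M$, and a) holds. If $\Lambda<1$, then
\[
0\ge D(\x)\ge\gamma^2(1-\Lambda)(\Lambda-1/4).
\]
Hence $\Lambda\le1/4$, and so $\Lambda\le2M$. The first inequality of Eq.~(\ref{TWO}) also shows that $\sum_{\text{read}}\lambda_iD(\x^i)\le D(\x)-\gamma^2M$. Substituting into the second and using $R\gamma=2$, we obtain
\[
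D(\x')\le R^2\left(D(\x)-\gamma^2M\right)+\Lambda+M\le R^2D(\x)-M.
\]
\textbf{Q.E.D.}

\subsection{Exact simulation}

Call a trajectory \emph{admissible} if it is infinite, or if it is finite and its last state has $\z=\z_e$.

\textbf{Theorem 1}. Let $C_0,C_1,\dots$ be the finite or infinite sequence of configurations of a computation, and let $\x_0=(\enc(C_0),\rr_0)$.

a) Consider an admissible trajectory from $\x_0$. For every $j$ such that $C_j$ exists, $\z_j=\enc(C_j)$, the state $\x_{j+1}$ exists, a rule $i_j$ applies to $C_j$, and $(\rr_j,\rr_{j+1})\in\E_{i_j}$. In particular, the machine does not jam, and if the trajectory has $T$ steps, the machine stops within $T$ steps.

b) Conversely, suppose that the machine does not jam. Every register sequence with $(\rr_j,\rr_{j+1})\in\E_{i_j}$ gives an admissible trajectory with $\z_j=\enc(C_j)$. If the machine stops, this trajectory reaches $\z_e$ in the same step and can then be kept constant.

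\textit{Proof}. Part b) follows from Eq.~(\ref{DEFZ}).

For a), we first show that $D(\x_j)\ge0$ along an admissible trajectory. If $D(\x_j)<0$, Lemma 1 gives $D(\x_{j+t})\le R^{2t}D(\x_j)<0$ for all later states. For a finite trajectory this contradicts $D(\z_e)>0$. For an infinite one it contradicts $D\ge-1$ on the unit cube.

Now argue by induction, and suppose that $\z_j=\enc(C_j)$. Then $D(\x_j)=0$, so $\x_j$ is not the last state. Since $D(\x_{j+1})\ge0$, both cases of Lemma 1 give $M=0$. Thus $(\x_j,\x_{j+1})\in\Z_i$ for a single $i$. By Eq.~(\ref{GAP}), $i$ is the key of $C_j$. Therefore this key has a rule, $(\rr_j,\rr_{j+1})\in\E_i$, and $\z_{j+1}=\Phi_i(\z_j)$. The last vector is $\enc(C_{j+1})$ unless the rule is a stop. \textbf{Q.E.D.}

\subsection{The complexity of one fixed system}

\textbf{Theorem 2}. There is a model with $d=4$ for which the following hold, the input being a rational state $\bar\x$ and, in a) and b), a horizon $T$.

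a) Feasibility of Eq.~(\ref{OCP}) is P-complete when $T$ is given in unary.

b) It is EXPTIME-complete when $T$ is given in binary.

c) It is undecidable whether Eq.~(\ref{OCP}) is feasible for some $T$.

d) It is undecidable whether an infinite trajectory starts at $\bar\x$.

\textit{Proof}. Apply Proposition 1 to a universal Turing machine with polynomial overhead, and use no registers. Choose the remaining rules so that the sweeping machine stops on output $1$ and jams on any other output. Let $U$ describe a Turing machine with outputs in $\{0,1\}$ together with its input, and take $\bar\x=\enc(q_0,U\#,\emptyset)$. By Theorem 1, Eq.~(\ref{OCP}) is feasible exactly when the sweeping machine stops within $T$ steps.

For a language in P, take for $T$ a polynomial bound on the length of the simulation. For a language in EXPTIME, take a bound $2^{\operatorname{poly}(n)}$, where $n$ is the input length. This proves hardness in a) and b). Membership follows by solving a linear program with $O(T)$ variables.

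Finally, some horizon is feasible exactly when the described machine outputs $1$. An infinite trajectory exists exactly when it does not output $0$. Both properties are undecidable. \textbf{Q.E.D.}

In a), each inequality involves at most eight consecutive variables, the matrix entries come from a fixed finite set, and the input word affects only two entries of the right-hand side. Thus linear programming with constant bandwidth is P-complete.

Infinite horizon constrained regulation is usually solved by increasing a finite horizon \citep{Scokaert1998}. By c), no computable function of the bit length of $\bar\x$ bounds the shortest horizon needed to reach the equilibrium. Part d) states that the maximal controlled invariant set has an undecidable membership problem. Equivalently, termination of the linear constraint loop $(\x,\x')\in\Z$ from a given initial state is undecidable over the reals.

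\section{Analysis of warm starting}

The feasible instances used in Theorem 2 are not strictly feasible, and the theorem asks for an exact answer. This section removes both features, and places all the hard instances next to one that can be solved in advance.

\subsection{Hard instances near a solved instance}

\textbf{Theorem 3}. There are a model with $d=5$, a constant $C$, and reference states $\bar\x^{(T)}$, defined for all large even $T$, with the following property. For every language $\mathcal L\in\mathrm P$, a word $W$ can be mapped in logarithmic space to a unary horizon $T$, depending only on $|W|$, and a state $\bar\x$ with $O(T)$ bits, such that:

a) $\|\bar\x-\bar\x^{(T)}\|_\infty\le2^{-T}$, and both initial states give strictly feasible instances;

b) in every $2^{-CT}$-feasible sequence for $\bar\x$, the fifth coordinate of the first input $\uu_0=\x_1$ is within $1/4$ of $\chi$, where $\chi=1$ if $W\in\mathcal L$ and $\chi=0$ otherwise.

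\textit{Proof}. Use a machine with one register. Its first rule reads a letter $\$$ and has $\E_i=[0,1]^2$, so the register is chosen freely. It then discards padding letters $\diamond$ up to a second $\$$, and simulates the universal machine with the register unchanged. On output $\chi\in\{0,1\}$, it stops by a rule with $\E_i=\{\chi\}\times[0,1]$.

Let $U$ describe $W$ and a polynomial time machine for $\mathcal L$. Let $\x^\circ$ encode the starting configuration with first stack $\$\diamond^{T/2}\$\,U\#$ and register $1/2$. Choose an even $T=\operatorname{poly}(|W|)$ such that the computation stops within $T$ steps. By Theorem 1, the instance with initial state $\x^\circ$ is feasible, and every feasible trajectory has register value $\chi$ at time $1$.

Written as inequalities, the constraints have $n=5(T+1)$ variables and integer rows of bounded norm. By Hadamard's inequality, $n\Delta\le2^{CT-3}$ for an integer constant $C$. Set
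\begin{equation}
\epsilon=2^{-CT},\qquad\bar\x=(1-\epsilon)\x^\circ+\epsilon\x_e.
\end{equation}
Combining a feasible trajectory for $\x^\circ$ with the constant trajectory $\x_e$ in the same proportions shows that $\bar\x$ is strictly feasible. An $\epsilon$-feasible sequence for $\bar\x$ is $2\epsilon$-feasible for $\x^\circ$. By Proposition 2, it lies within $1/4$ of a feasible trajectory for $\x^\circ$. This proves b).

Define $\bar\x^{(T)}$ in the same way from a fixed machine that outputs $0$ at once. The two stacks share their first $T/2$ letters. By Eq.~(\ref{ENC}), the states differ by at most $2R^{-T/2}/N\le2^{-T}$. \textbf{Q.E.D.}

\subsection{The consequences for the iteration complexity}

By a \emph{warm started method} we mean the following. For each $T$, an offline phase of unlimited cost stores $\operatorname{poly}(T)$ bits. These may include the solution for $\bar\x^{(T)}$, early iterates, factorizations, or a learned predictor. The online phase reads $\bar\x$ and performs $N_{it}(T)$ iterations. The initialization, each iteration and the output are computed by Boolean circuits of size $\operatorname{poly}(T)$ and depth $\operatorname{polylog}(T)$.

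Rational linear systems can be solved by such circuits \citep{Borodin1983}. The definition therefore covers the unscaled IPM and the warm start of \citet{Chen2022}, with iterates rounded to polynomially many bits.

\textbf{Proposition 3}. Consider the model of Theorem 3, with any cost.

a) Suppose that a warm started method returns a $2^{-CT}$-feasible sequence for every strictly feasible instance with $O(T)$ bits and $\|\bar\x-\bar\x^{(T)}\|_\infty\le2^{-T}$. If $N_{it}(T)=\operatorname{polylog}(T)$, then P is contained in nonuniform NC.

b) Suppose that a Boolean circuit maps every $\bar\x\in2^{-L}\mathbb Z^5$ from which $\x_e$ is reachable, with any horizon, to a vector within $1/4$ of the first input of some trajectory to $\x_e$. Then the circuit has size $2^{\Omega(L)}$.

\textit{Proof}. For a), fix the stored bits as constants. Compose the reduction of Theorem 3, the online phase, and a comparison with $1/2$. The resulting circuits decide $\mathcal L$ and have polynomial size and polylogarithmic depth.

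For b), counting shows that for large $n$ some Boolean function of $n$ bits needs circuits of size $2^{n/2}$. Taking the lexicographically first such function for each $n$ defines a decidable language. Form $\x^\circ$ for a machine deciding it, without padding. This state has $O(n)$ bits and is computed from $W$ by a circuit of polynomial size. By Theorem 1 it can be steered to $\x_e$, and the first input reveals $\chi$. Taking $n=\Theta(L)$ gives the bound. \textbf{Q.E.D.}

In a), both $k$ and $\log(\epsilon^{-1})$ are $\Theta(T)$. Under the stated assumption, every iteration bound polynomial in $\log k$ and $\log\log(\epsilon^{-1})$ is therefore excluded. This is consistent with the savings found by \citet{Chen2022}. The previous solution is already $2^{-T}$-feasible, so the first $T$ binary digits of accuracy are free. The remaining digits carry the whole difficulty of P. Part b) needs no complexity assumption, but it uses states on the boundary of the set from which $\x_e$ is reachable.

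\section{Analysis of successive convexification}

Now let the terminal condition be $\z_T=\z_e$, with the registers free, and let
\begin{equation}\label{COST}
J=8r_3-r_1^2-r_2^2,
\end{equation}
where $r_1,r_2,r_3$ are three registers at time $T$. The convexification at a trajectory with $(r_1,r_2)=\y$ is the linear program with cost $8r_3-2\y^T(r_1,r_2)$. A feasible trajectory is \emph{$\epsilon$-stationary} if it solves its own convexification to within $\epsilon$ in value. For $\epsilon=0$, these are the fixed points of successive convexification, that is, the KKT points.

We firstly show that the initial state can program any linear system of bounded bandwidth. Secondly, we approximate a hard function by affine pieces. Thirdly, we represent the approximation with bounded bandwidth, and finally we compare the stationary points.

\subsection{Programming the registers}

A \emph{chain of width $w$} is a system of rational linear inequalities in blocks of $w$ variables, where every variable has explicit bounds and every inequality involves at most two consecutive blocks. It \emph{describes} its projection onto designated variables of the last block.

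A variable can be carried through consecutive blocks by equal copies. Hence, for polytopes of bounded dimension, the following operations preserve bounded width and polynomial size:

a) affine images and intersections of boundedly many polytopes;

b) composition of polynomially many relations, by concatenating the chains and carrying only the arguments of the current relation;

c) the convex hull of two nonempty polytopes, by multiplying their right-hand sides by $\lambda\in[0,1]$ and $1-\lambda$ and adding the designated vectors \citep{Balas1998}.

These operations will be nested only a bounded number of times.

\textbf{Lemma 2}. For each $w$ there is a sweeping machine with the following property. Given a chain of width $w$ describing $\mathcal P\subseteq[0,1]^3$, one can compute in polynomial time $\bar\x$ and a unary $T$ such that the values of $(r_1,r_2,r_3)$ over the feasible trajectories form exactly $\mathcal P$.

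\textit{Proof}. Rescale the undesignated variables to $[0,1]$. The registers hold two blocks $\vv,\vv'$ and an accumulator $\sigma\in[-1,1]$, stored as $(\sigma+1)/2$. All registers start at $1/2$. The letters are the following instructions, each of which leaves the unmentioned registers unchanged:
\begin{equation}\label{INSTR}
\begin{aligned}
&\textsf{shift}:&&\vv\leftarrow\vv',\text{ and $\vv'$ becomes arbitrary};\\
&\textsf{add}_{\mathbf e}:&&\sigma\leftarrow\sigma/2+\mathbf e^T(\vv,\vv',1)/(4w+2),\qquad\mathbf e\in\{-1,0,1\}^{2w+1};\\
&\textsf{test}:&&\text{require }\sigma\le0,\text{ then }\sigma\leftarrow0.
\end{aligned}
\end{equation}
Each instruction is a polytope $\E_i$. The machine reads its first stack once, writes nothing, and stops.

Write an inequality as $\mathbf n^T(\vv,\vv',1)\le0$ with an integer vector $\mathbf n=\sum_{i=0}^t2^i\mathbf e_i$. Starting from $\sigma=0$, the instructions $\textsf{add}_{\mathbf e_0},\dots,\textsf{add}_{\mathbf e_t}$ keep $|\sigma|\le1$ and produce a positive multiple of $\mathbf n^T(\vv,\vv',1)$. A \textsf{test} then imposes the inequality.

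Let $U$ begin with two shifts and treat the pairs of consecutive blocks in order, with one shift between pairs. Let $\bar\x$ encode $U$, set $T=|U|+1$, and apply Theorem 1. \textbf{Q.E.D.}

\subsection{The hard function and its affine pieces}

\textbf{Proposition 4} \citep{Fearnley2022}. The following problem is CLS-hard. The input consists of rationals $\eta,L>0$ and arithmetic circuits, evaluable in polynomial time, for a function $g$ on $[0,1]^2$ and its gradient, both promised to be $L$-Lipschitz. The task is to find $\y\in[0,1]^2$ such that, for $i=1,2$,
\begin{equation}\label{KKT}
y_i>0\Rightarrow\partial_ig(\y)\le\eta,\qquad y_i<1\Rightarrow\partial_ig(\y)\ge-\eta.
\end{equation}

\textit{Proof}. See Theorem 4.1 of \citet{Fearnley2022}.

Replace $g$ by $(g-g(0))/(2L)$ and rescale $\eta$. Then $|g|\le1$, and $g$ and $\nabla g$ are $1/2$-Lipschitz. Let $h=2^{-n}$ be the largest power of two not exceeding $\min(1/4,\eta/17)$, and put
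\[
\Gamma=h\mathbb Z^2\cap[0,1]^2,\qquad G(\y)=g(\y)+\|\y\|^2.
\]
For $\p\in\Gamma$, let $\ell_\p$ be the tangent plane of $G$ at $\p$, with its three coefficients rounded to dyadic numbers within $h^2/48$. On the square,
\begin{equation}\label{TANGENT}
\tfrac34\|\y-\p\|^2-\tfrac{h^2}{16}\le G(\y)-\ell_\p(\y)\le\tfrac54\|\y-\p\|^2+\tfrac{h^2}{16}.
\end{equation}
Also $|\ell_\p|\le4$ on the square, and $\|\nabla\ell_\p\|_1\le5$. Define $F=\max_{\p\in\Gamma}\ell_\p$. Taking the nearest grid point in Eq.~(\ref{TANGENT}) gives $G-F\le11h^2/16$, and consequently
\begin{equation}\label{NEAR}
\ell_\p(\y)=F(\y)\ \Rightarrow\ \|\y-\p\|_\infty\le h.
\end{equation}

\subsection{A chain for the hard function}

The function $F$ has exponentially many pieces. Like \citet{Fearnley2024}, we evaluate only a few pieces near $\y$, one from each of several shifted grids. Here the evaluation must be done by convex constraints of bounded bandwidth, and Theorem 1 supplies them.

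\textbf{Lemma 3}. One can compute in polynomial time a rational $\omega\in(0,1)$ and a chain, whose width is an absolute constant, describing a polytope $\mathcal P\subseteq[0,1]^2\times[-4,4]$ with the following properties. Let $\psi(\y)=(1-\omega)\|\y\|^2+\omega F(\y)$ and $\rho=\omega h$. Then:

a) $(\y,\psi(\y))\in\mathcal P$ for all $\y\in[0,1]^2$;

b) $\varphi\ge\psi(\y)-6\rho^2$ for all $(\y,\varphi)\in\mathcal P$.

\textit{Proof}. The chain is assembled from three parts. It depends on a number $\xi=4^{-\nu}$, which is chosen last.

\emph{The parabola.} We use the folding idea of \citet{BenTal2001} and \citet{Yarotsky2017}. Consider the relation
\[
2|\zeta|-1\le\zeta'\le1,\qquad\tau'=4\tau-2\zeta'-1,\qquad0\le\tau'\le1.
\]
It gives $D(\zeta',\tau')=4\tau-(\zeta'+1)^2\le4D(\zeta,\tau)$, with equality for $\zeta'=2|\zeta|-1$. Let $\Pi$ be the set of points of $[0,1]^2$ from which $\nu$ such steps are possible. It contains $(\zeta,\zeta^2)$ for all $\zeta\in[0,1]$. Since the last defect is at least $-1$, we have $D\ge-\xi$ on $\Pi$.

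\emph{The evaluation.} Consider the following computation. Its input consists of two strings of $n-1$ binary digits, followed by a description of $g$, $n$ and a shift $\mathbf s\in\{0,1,2,3\}^2$. The $i$th string identifies a dyadic subinterval of $[0,1]$ of length $2h$. If its midpoint is $\mu_i$, let $p_i$ be $2\mu_i-s_ih$, clipped to $[0,1]$. Then $\p\in\Gamma$. The output is the word of \textsf{add} and \textsf{test} instructions that imposes $o\ge\ell_\p(\y)$ on registers holding $\y$ and $(o+4)/8$.

By Proposition 1, one fixed sweeping machine performs this computation, executes the word and stops, within a polynomial number $T'$ of steps. Take the constraints of its system over $T'$ steps, with terminal condition $\z_{T'}=\z_e$. The registers start with $\y$, $(o+4)/8$ and accumulator zero. The initial $\z$ is $(\hat f(b,\beta),0,0)$, where $f(b)=(q_0+b)/N$. This is a chain of bounded width.

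If $(b,\beta)=([V],[V]^2)$ for an input word $V$, Theorem 1 shows that this chain is feasible exactly for those $(\y,o)\in[0,1]^2\times[-4,4]$ with $o\ge\ell_\p(\y)$. Such pairs exist because $\ell_\p\le4$. Apply Proposition 2, treating $\y,o$ as variables and the value of $(b,\beta)$ as a right-hand side. Using $\|\nabla\ell_\p\|_1\le5$, every solution satisfies
\begin{equation}\label{EVAL}
o\ge\ell_\p(\y)-K\left\|(b,\beta)-([V],[V]^2)\right\|_\infty
\end{equation}
for every input word $V$ and its grid point $\p$. Hadamard's inequality gives an integer $K\ge1$ that is computable in polynomial time and independent of $\xi$.

\emph{The digits.} For $\delta\in\{0,1\}$, let $\Psi_\delta$ act on $\vv=(\zeta,\tau,b,\beta)$ by the lift of $\zeta\mapsto2\zeta-\delta$ on the first pair. On the second pair it acts by the lift of the map $\pi$ that pushes the letter for $\delta$, in the encoding of the evaluating machine. Its domain is
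\[
(\zeta,\tau)\in\Pi,\qquad\delta/2\le\zeta\le(\delta+1)/2,\qquad(b,\beta)\in\Tri([0,1]).
\]
The \emph{digit relation} is the convex hull of the two graphs. In the maximum norm, each $\Psi_\delta$ is $8$-Lipschitz, and $\|\Psi_0-\Psi_1\|_\infty\le3$ on both domains.

\emph{The assembly.} We carry variables $(y_1,t_1),(y_2,t_2)\in\Pi$ and $o\in[-4,4]$. For each of the 16 shifts $\mathbf s$, impose the following constraints. Start with $(b,\beta)$ equal to the exact encoding of the description of $g,n,\mathbf s$ and the end marker. For $i=1,2$, let $(\zeta,\tau)$ be the image of $(y_i,t_i)$ under the lift of $y\mapsto(y+s_ih)/2$, and apply the digit relation $n-1$ times. Then pass $(b,\beta)$, $\y$ and $o$ to the evaluation chain. Finally set
\[
\varphi=(1-\omega)(t_1+t_2)+\omega o.
\]
The width is bounded by an absolute constant. For a), take $t_i=y_i^2$ and $o=F(\y)$, and use the true binary digits in each digit relation.

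\emph{The lower bound.} Take any solution, and put $\theta=\sum_i(t_i-y_i^2+3\xi)$. Both terms of the sum are positive. Let $\p$ attain $F(\y)$, and choose $\mathbf s$ with $p_i+s_ih\in2h+4h\mathbb Z$. By Eq.~(\ref{NEAR}), $(y_i+s_ih)/2$ is at least $h/2$ away from $2h\mathbb Z$, and its true digits lead the machine to $\p$.

For this shift, compare each vector $\vv$ with the vector $\vv^*$ obtained from $t_i=y_i^2$ and the true digits. Let $e=\|\vv-\vv^*\|_\infty+\xi$. Before each digit step, $\tau^*=(\zeta^*)^2$ and $|\zeta^*-1/2|\ge h/2$. Let $\lambda$ be the weight of the wrong digit in that step. If $e\le h/4$, the first coordinate of the wrong component is at least $h/4$ away from $\zeta$. The variance identity and $D\ge-\xi$ on $\Pi$ then give
\[
\lambda h^2/16\le D(\zeta,\tau)+\xi\le3e.
\]
Thus $\lambda\le48e/h^2$, and this bound is trivial if $e>h/4$. The next vector differs from the correct map applied to $\vv$ by at most $3\lambda$. Hence the next error is at most
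\[
8e+3\lambda\le152\,e/h^2.
\]
The error introduced when $(\zeta,\tau)$ is initialized, including $\xi$, is at most $\theta$. After all the digits, Eq.~(\ref{EVAL}) therefore yields
\[
o\ge F(\y)-K_1\theta,\qquad K_1=K(152/h^2)^{2n}.
\]
The number $K_1$ does not depend on $\xi$. Set $\omega=1/(K_1+1)$, and take the least $\nu$ with $\xi\le\rho^2$. It is polynomially bounded. Then
\[
\varphi\ge\psi(\y)+(1-\omega)(\theta-6\xi)-\omega K_1\theta\ge\psi(\y)-6\rho^2.
\]
\textbf{Q.E.D.}

\subsection{The complexity of finding a fixed point}

\textbf{Theorem 4}. There is a model with the cost in Eq.~(\ref{COST}) for which the following problem is CLS-complete, both for $\epsilon=0$ and for $\epsilon=2^{-T}$: given a feasible instance $(\bar\x,T)$ with $T$ in unary, find an $\epsilon$-stationary trajectory. Hardness holds with $\bar\x$ within $2^{-T}$ of a reference state that depends only on $T$.

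\textit{Proof}. Feasibility can be checked in polynomial time, and finding an exact KKT point of a quadratic function on a nonempty polytope is in CLS \citep[Section 2]{Fearnley2024}.

For hardness, use the machine of Lemma 2 for the width in Lemma 3. It does not depend on $g$. Program it with the chain of Lemma 3, where $(r_1,r_2)=\y$ and $r_3=(\varphi+4)/8$. Extra shifts at the beginning of the program do not change $\mathcal P$. Add enough of them that they number at least $T/2$ and $2^{-T}\le\rho^2$. As in Theorem 3, $\bar\x$ is then within $2^{-T}$ of the state encoding $T-1$ shifts.

Let $(\y,\varphi)$ come from an $\epsilon$-stationary trajectory. By Lemma 3, for all $\y'\in[0,1]^2$,
\begin{equation}\label{STAT}
0\le\psi(\y')-\psi(\y)-2\y^T(\y'-\y)+7\rho^2.
\end{equation}
Let $\y'$ be obtained by changing $y_i$ by $\pm\rho$, whenever this stays in the square, and let $\p$ attain $F(\y')$. Then $F(\y')-F(\y)\le\nabla\ell_\p^T(\y'-\y)$, so Eq.~(\ref{STAT}) gives
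\[
0\le\pm\,\omega\rho\,(\nabla\ell_\p-2\y)_i+8\rho^2.
\]
The gradient of $G$ is $5/2$-Lipschitz. By Eq.~(\ref{NEAR}),
\[
\|\nabla\ell_\p-2\y-\nabla g(\y)\|=\|\nabla\ell_\p-\nabla G(\y)\|\le h+\tfrac52(\sqrt2h+h)\le8h.
\]
Since $\rho=\omega h$, we obtain $\partial_ig(\y)\le16h$ if $y_i\ge\rho$, and $\partial_ig(\y)\ge-16h$ if $y_i\le1-\rho$. Move each coordinate that is closer than $\rho$ to $0$ or $1$ to that value. The gradient changes by at most $h$, and $17h\le\eta$. The resulting point satisfies Eq.~(\ref{KKT}). \textbf{Q.E.D.}

Each convexification of this model is a linear program of constant bandwidth whose matrix is known in advance. Nevertheless, no polynomial time scheme reaches accuracy $2^{-T}$ on all its instances, unless every problem in CLS is solvable in polynomial time. A scheme with $\operatorname{poly}(T)$ bits of precomputed warm starts would likewise give polynomial size circuits for CLS.

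\section{Conclusion}

One linear system with four states and a convex polytopic constraint simulates a universal Turing machine. Its exact reachability problem is P-complete, EXPTIME-complete or undecidable, according to how the horizon is given. At exponentially high accuracy and under standard complexity assumptions, a fixed model and a nearby solved instance guarantee neither a polylogarithmic iteration count nor polynomial time successive convexification. Such guarantees must rely on further properties, such as conditioning or moderate accuracy. We do not know whether Theorem 2 holds with two or three states.

\begin{thebibliography}{99}
\small
\bibitem[Balas(1998)]{Balas1998} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89, 1998.
\bibitem[Bemporad et al.(2002)]{Bemporad2002} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38, 2002.
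\bibitem[Ben-Amram et al.(2012)]{BenAmram2012} A. M. Ben-Amram, S. Genaim, and A. N. Masud. On the termination of integer loops. \emph{ACM Trans. Program. Lang. Syst.}, 34, 2012.
\bibitem[Ben-Tal and Nemirovski(2001)]{BenTal2001} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.
\bibitem[Borodin et al.(1983)]{Borodin1983} A. Borodin, S. Cook, and N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. \emph{Information and Control}, 58, 1983.
\bibitem[Chen et al.(2022)]{Chen2022} Yushu Chen, G. Yang, L. Wang, Q. Gan, and H. Chen. Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting. arXiv:2205.03570, 2022.
\bibitem[Chen et al.(2025)]{Chen2025} Yuwen Chen, P. Goulart, and C. Jones. A warmstarting technique for general conic optimization in interior point methods. arXiv:2512.00693, 2025.
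\bibitem[Cook et al.(1986)]{Cook1986} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34, 1986.
\bibitem[Cslovjecsek et al.(2021)]{Cslovjecsek2021} J. Cslovjecsek, F. Eisenbrand, C. Hunkenschr\"oder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In \emph{SODA}, 2021.
\bibitem[Deligkas et al.(2026)]{Deligkas2026} A. Deligkas, M. Fasoulakis, and S. D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945, 2026.
\bibitem[Dobkin et al.(1979)]{Dobkin1979} D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. \emph{Inform. Process. Lett.}, 8, 1979.
\bibitem[Dong et al.(2021)]{Dong2021} S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. In \emph{STOC}, 2021.
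\bibitem[Fearnley et al.(2022)]{Fearnley2022} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{J. ACM}, 70, 2022. arXiv:2011.01929.
\bibitem[Fearnley et al.(2024)]{Fearnley2024} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{STOC}, 2024. arXiv:2311.13738.
\bibitem[Fijalkow et al.(2019)]{Fijalkow2019} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{HSCC}, 2019.
\bibitem[Harish(2026)]{Harish2026} K. Harish. Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778, 2026.
\bibitem[Koiran et al.(1994)]{Koiran1994} P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.}, 132, 1994.
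\bibitem[Mao et al.(2016)]{Mao2016} Y. Mao, M. Szmuk, and B. A\c{c}{\i}kme\c{s}e. Successive convexification of non-convex optimal control problems and its convergence properties. In \emph{IEEE CDC}, 2016.
\bibitem[Matsui(1996)]{Matsui1996} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.}, 9, 1996.
\bibitem[Moore(1990)]{Moore1990} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64, 1990.
\bibitem[Nielsen and Axehill(2014)]{Nielsen2014} I. Nielsen and D. Axehill. An $O(\log N)$ parallel algorithm for Newton step computation in model predictive control. arXiv:1401.7882, 2014.
\bibitem[Scokaert and Rawlings(1998)]{Scokaert1998} P. O. M. Scokaert and J. B. Rawlings. Constrained linear quadratic regulation. \emph{IEEE Trans. Automat. Control}, 43, 1998.
\bibitem[Skajaa et al.(2013)]{Skajaa2013} A. Skajaa, E. D. Andersen, and Y. Ye. Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems. \emph{Math. Program. Comput.}, 5, 2013.
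\bibitem[Yarotsky(2017)]{Yarotsky2017} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem[Y{\i}ld{\i}r{\i}m and Wright(2002)]{Yildirim2002} E. A. Y{\i}ld{\i}r{\i}m and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. \emph{SIAM J. Optim.}, 12, 2002.
\end{thebibliography}

\end{document}
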